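# A Short Convergence Proof for the Homogeneous Self-Dual Cutting Plane Method

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof that the homogeneous self-dual cutting plane method, with one central cut per oracle call and a fixed centering tolerance, needs $O(m^2\epsilon^{-2}\ln(2/\epsilon))$ cuts and damped Newton steps. The proof compares consecutive approximate centers through one identity. The original statement omits the logarithm. We show that, with the usual start, the logarithm is necessary when $\epsilon$ is small and $m$ is large in terms of $\epsilon$.

## 1 Overview

- The result and earlier proofs
- The homogeneous model
- The short convergence proof
- A separate construction showing that the bound is sharp
- Conclusions

## 2 Introduction

- A convex set $C\subseteq[-1,1]^m$ is given by a **separation oracle**. It is either empty or contains a ball of radius $\epsilon$. We must find a point of $C$ or declare it empty.

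- Mitchell, Andersen, Roos and Terlaky [5, Theorem 3] state a bound of $O(m^2/\epsilon^2)$ cuts and Newton steps for their method. They refer to Goffin, Luo and Ye [2] for the global analysis and to [8] for recentering.

- The bound in [2] suppresses a logarithmic factor, and **the statement in [5] needs the same factor**. Read literally, with the usual $2m$ starting inequalities, it is false (Theorem 5). We prove its sharp form (Theorem 3). Adding redundant starting inequalities gives the literal bound (Theorem 4).

- **Earlier proofs** [2, 3, 9] estimate how a cut changes the optimal barrier value, in terms of the barrier Hessian. They compare this Hessian with a simpler matrix, and transfer the estimates between exact and approximate centers. The shortest version we know [1] treats exact centers only.

- **The simplification** is to replace those steps by Lemmas 1 and 2 below. No exact center, Hessian comparison, self-concordance inequality or quadratic convergence theorem is used.

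- We keep the product of slacks and the determinant estimate from [2] and Nesterov [7]. The restart is that of [5], in the tradition of Mitchell and Todd [6]. Our Newton estimate is a short version of the standard one in [8].

## 3 The homogeneous self-dual model

The current relaxation is $A^Ty\le c$, with $n$ inequalities. In the homogeneous model of [5] (see also [10]) the constraints force $\tau=1$, and the feasibility algorithm keeps $w=1$. A **strictly feasible** iterate therefore satisfies
$$Ax=0,\qquad x>0,\qquad s:=c-A^Ty>0,\qquad \kappa:=n+1-c^Tx>0 .$$

- Since $Ax=0$, the slack vector $\bar s$ of **any** point $\bar y$ satisfies
$$x^T\bar s=c^Tx=x^Ts. \tag{1}$$

- Put $v_0:=\kappa$, $v_i:=x_is_i$ for $i\ge1$, and $u_i:=\sqrt{v_i}$. Then $\sum_{i=0}^n v_i=n+1$.

- The **proximity** is $\delta:=\frac12\|u-u^{-1}\|$ and the **barrier** is $\Psi:=\sum_{i=0}^n(v_i-1-\ln v_i)$. Thus
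$$0\le\Psi=-\sum_{i=0}^n\ln v_i\le\sum_{i=0}^n\Big(\frac1{v_i}-1\Big)=\sum_{i=0}^n\frac{(1-v_i)^2}{v_i}=4\delta^2. \tag{2}$$

- Fix $\theta\in(0,\frac12)$. An **approximate center** is a strictly feasible iterate with $\delta<\theta$. With $e$ the vector of ones, it satisfies
$$\Psi<1,\qquad \|u-e\|<1,\qquad \tfrac13<v_i<3,\qquad v_i>1-2\theta. \tag{3}$$

## 4 Convergence for the feasibility problem

### The algorithm

1. **Start** with the $2m$ inequalities $-e\le y\le e$, and with $y=0$, $x=e$.
2. If the number of cuts has reached the limit in Theorem 3, **declare $C$ empty**.
3. Take Newton steps until the iterate is an **approximate center**.
4. **Query** the oracle at $y$, and stop if $y\in C$.
5. **Add one cut** through $y$, restart as below, and go to step 2.

Scaling a cut does not affect the query points. We scale each cut normal $a$ to have $\|a\|=1/\sqrt m$. Then **every slack is at most 2** on the box.

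### Restarting after a cut

Let $X,S$ be the diagonal matrices of $x,s$. Put
$$d_y:=-(AXS^{-1}A^T)^{-1}a,\qquad \beta^2:=\tfrac12(1-2\theta),\qquad \alpha:=\beta/\sqrt{-a^Td_y}.$$
The restart is
$$y^+:=y+\alpha d_y,\qquad x^+:=x+\alpha XS^{-1}A^Td_y,\qquad x^+_{n+1}:=\alpha .$$

**Theorem 1** *From an approximate center, the restart gives a strictly feasible iterate with $\Psi^+\le4\theta^2+\ln\frac4{1-2\theta}$.*

*Proof.* Clearly $Ax^++\alpha a=0$. With $g:=-\alpha S^{-1}A^Td_y$, substitution gives
$$s_i^+=s_i(1+g_i),\qquad x_i^+=x_i(1-g_i),\qquad \sum_{i=1}^n v_ig_i^2=\beta^2=v^+_{n+1}.$$
Hence $\kappa^+=\kappa+1$, and $\|g\|^2\le\frac12$ by (3). So all slacks and primal variables are positive, and $\prod(1-g_i^2)\ge\frac12$. By (2), $\Psi^+\le\Psi+\ln2-\ln\beta^2$. ∎

### Recovering an approximate center

The Newton direction solves
$$A\Delta x=0,\qquad \Delta s=-A^T\Delta y,\qquad s_i\Delta x_i+x_i\Delta s_i=1-v_i\quad(1\le i\le n).$$
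Summing gives $\Delta\kappa=-s^T\Delta x=1-\kappa$. So the last equation also holds for $i=0$, with $x_0=1$, $\Delta x_0=0$ and $s_0=\kappa$.

We use the step length $\alpha=1/(4+8\delta^2)$, or any step that lowers $\Psi$ at least as much.

**Theorem 2** *While $\delta\ge\theta$, each step lowers $\Psi$ by at least $\theta^2/3$. For fixed $\theta$, each cut therefore costs $O(1)$ Newton steps.*

*Proof.* Let $p_i=\Delta x_i/x_i$ and $q_i=\Delta s_i/s_i$ for $0\le i\le n$. Then $p_i+q_i=1/v_i-1$ and $\sum v_ip_iq_i=0$. By (2),
$$\sum(p_i+q_i)=\sum v_i(p_i^2+q_i^2)=4\delta^2 .$$
Also $1/v_i\le2+4\delta^2$, so $v_i\ge2\alpha$. Hence $\alpha^2\sum(p_i^2+q_i^2)\le2\alpha\delta^2\le\frac14$, and the step is strictly feasible. Since $\ln(1+t)\ge t-t^2$ for $|t|\le\frac12$, the decrease is
$$\sum\ln\big[(1+\alpha p_i)(1+\alpha q_i)\big]\ge4\alpha\delta^2-2\alpha\delta^2=\frac{\delta^2}{2+4\delta^2}\ge\frac{\theta^2}3 .\qquad∎$$

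### Global convergence

**Lemma 1** *If $s$ belongs to an approximate center and $\bar s$ to any point of the same relaxation, then $\prod\bar s_i\le3\prod s_i$.*

*Proof.* The inequality $\ln(x_i\bar s_i)\le x_i\bar s_i-1$ can be written as
$$\ln(\bar s_i/s_i)\le x_i(\bar s_i-s_i)+(v_i-1-\ln v_i). \tag{4}$$
By (1), the right sides sum to at most $\Psi<1$. ∎

**Lemma 2** *Let $(x,y,s)$ be an approximate center for $A$. Let $(x',y',s')$ be an approximate center after one cut through $y$. Then $\|A^T(y'-y)\|\le10$.*

*Proof.* The new slack vanishes at $y$. Applying (1) at both centers gives
$$\sum_{i=1}^n(x_is_i'+x_i's_i)=\sum_{i=1}^n(v_i+v_i')+v'_{n+1}.$$
Subtract $2\sum_{i=1}^n u_iu_i'$ and use (3):
$$\sum_{i=1}^n\frac{(u_is_i'-u_i's_i)^2}{s_is_i'}=\sum_{i=1}^n(u_i-u_i')^2+v'_{n+1}<9. \tag{5}$$
Now
$$s_i'-s_i=(u_is_i'-u_i's_i)+(1-u_i)s_i'-(1-u_i')s_i .$$
As slacks are at most 2, the three vectors on the right have norms at most 6, 2 and 2. ∎

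**Theorem 3** *Let $B:=10^4/\epsilon^2$. If $C$ contains a ball of radius $\epsilon$, the algorithm finds a point of $C$ with fewer than $2m^2B\ln B$ cuts. With this limit in step 2 and $\theta$ fixed, it uses $O(m^2\epsilon^{-2}\ln(2/\epsilon))$ cuts and Newton steps.*

*Proof.* Suppose $k$ cuts are added. We may assume $k\ge m/\epsilon^2$. Let $t_j$ be the slack of the $j$th cut at the first approximate center after it is added.

**The $t_j$ are large on average.** The product of all slacks is at most $t_1$ after the first cut and recentering. By Lemma 1, cut $j$ and its recentering multiply the product by at most $3t_j$. Applying Lemma 1 once more, to the center of the ball, gives
$$\epsilon^{2m}(\epsilon/\sqrt m)^k\le3^k\,t_1\cdots t_k. \tag{6}$$
Here $\epsilon^{2m}\ge\exp(-m/\epsilon^2)\ge3^{-k}$. The arithmetic-geometric mean inequality yields $\sum t_j^2\ge k\epsilon^2/(81m)$.

**The $t_j$ are small on average.** Let $V_j$ be $AA^T$ after $j$ cuts, and let $a$ be the normal of cut $j$. By Cauchy–Schwarz and Lemma 2,
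$$t_j^2=\big(a^T(y-y')\big)^2\le100\,a^TV_{j-1}^{-1}a .$$
Since $t_j\le2$,
$$\frac{\det V_j}{\det V_{j-1}}=1+a^TV_{j-1}^{-1}a\ge1+\frac{t_j^2}{100}\ge\exp\frac{t_j^2}{104}.$$
Also $V_0=2I$ and $\det V_k\le(\operatorname{tr}V_k/m)^m=(2+k/m^2)^m$. Hence $\sum t_j^2\le104\,m\ln(1+k/(2m^2))$.

Together, the two estimates show that $r:=k/m^2$ satisfies $r\le B\ln(1+r/2)$. This fails for $r\ge2B\ln B$, because $1+B\ln B<B^2$ and $\ln(1+r/2)/r$ is decreasing. Theorem 2 counts the Newton steps. ∎

### A start that avoids the logarithm

Redundant inequalities can play the role of the proximal term in [7].

**Theorem 4** *In step 1, also include $M:=\lceil B\rceil$ copies of each inequality $\pm y_i/2\le1$. Then, for fixed $\theta$, $O(m/\epsilon^2)$ constraints and Newton steps suffice.*

*Proof.* The start is still centered and the lemmas still apply. Now $AA^T\succeq(M/2)I$, so Lemma 2 gives $t_j\le\epsilon/(6\sqrt m)$. Inequality (6) holds with an extra factor $(3/4)^{mM}$ on the left. Hence $2^k\le(4/3)^{mM}\epsilon^{-2m}$. ∎

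## 5 The logarithm is necessary

Section 4 does not depend on this section.

**Theorem 5** *There is an absolute constant $c_0>0$ with the following property. Let $\epsilon$ be sufficiently small and $m\ge m_0(\epsilon)$. Use the usual start and any deterministic rule for choosing approximate centers. Then, for some ball $C$ of radius $\epsilon$ in the box and some separation oracle, the first $c_0m^2\epsilon^{-2}\ln(1/\epsilon)$ queries all miss $C$.*

We describe an adversary. In each stage it shrinks the slacks of old cuts to $O(\epsilon)$ while creating new cuts with large slacks. A potential function shows that every stage is long.

### Conventions and tools

- Constants in $O$ and $\Omega$ are absolute. They do not depend on the large constant $K$ or the small constant $\omega$ chosen below. The symbol $o$ refers to $m\to\infty$ with $\epsilon$ fixed.

- Put $L:=\ln m$ and $\nu:=K\epsilon<\frac12$. Ignoring up to three coordinates, assume that 4 divides $m$. The adversary stops after $m^2L$ cuts, if not before.

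- A cut is an affine function $s$ that vanishes at the query point and is required to be nonnegative. A hat denotes a value at the current query. To **cap** a function $f$ is to add the cut $\hat f-f$.

- Every cut will satisfy
$$s(z)\ge\tfrac\epsilon2\|\nabla s\| \tag{7}$$
for a point $z$ with $\|z\|_\infty\le0.9$. The ball of radius $\epsilon/3$ about $z$ is then consistent with all answers. Replacing $\epsilon$ by $3\epsilon$ gives the theorem.

- By Lemma 2, consecutive queries are $O(1)$ apart. By (5) and (3), each positive slack changes by at most an absolute factor $\Lambda\ge2$. Put $\sigma:=1/(4\Lambda^2)$.

**The potential.** At the current center let
$$G:=\sum_{\rm box}\ln s_i+\sum_{\rm cuts}\ln\frac{s_i}{s_i(z)} .$$
Initially $G=0$. The box part is never positive, and each cut term is at most $O(L)$ by (7). Lemma 1, applied at the new center, gives two more facts.

- Any cut lowers $G$ by at most $O(L)$. For this, use the point $y+(z-y)/(n+1)$.

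- Suppose a move $h$ changes the existing slacks by relative amounts $g$, with $\|g\|\le\frac12$. By (1) and (3), $\sum\ln(1+g_i)\ge\sum(1-v_i)g_i-\|g\|^2\ge-O(1)$. So a new cut $s$ with $s(y+h)>0$ raises $G$ by at least
$$\ln\big(s(y+h)/s(z)\big)-O(1). \tag{8}$$

**Long coordinates.** Call $y_1,\dots,y_{m/2}$ **short**. On the other $N=m/2$ coordinates we use Kashin's theorem [4]: for even $N$, there is a subspace $E\subset\Re^N$ of dimension $N/2$ on which $\|f\|_1\ge c_1\sqrt N\|f\|$, with $c_1>0$ absolute.

To **open** a long coordinate, choose a unit vector $f\in E$ orthogonal to the earlier choices and to the query point. Then add the cut $f^Ty$. The function $f^Ty$ is the new coordinate.

By the Hahn–Banach theorem, any vector $\pi$ of values for the long coordinates is attained at a point of $\Re^N$ with maximum norm $O(\|\pi\|/\sqrt m)$. We always use such a point. At $z$, every long coordinate is given the value $\epsilon$. Opening further coordinates thus leaves $s(z)$ unchanged for existing cuts.

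**A balance inequality.** Let $1\le R\le\omega\sqrt m$. Let $\bar y$ have long coordinates of norm $O(R)$; it need not satisfy the cuts. For small $\omega$, the logarithms of its box slacks in the last $N$ coordinates sum to at least $-O(R^2)$. At $y$ they sum to at most 0. Apply (4) to these constraints and use (1). This leaves
$$\sum_{\text{cuts and short box constraints}}x_i(\bar s_i-s_i)\le O(R^2). \tag{9}$$
Each term is the relative change of a slack, multiplied by $v_i\in(\frac13,3)$.

### The adversary

For $i=1,\dots,m/4$, add the **initial cut** $y_i-\hat y_i$ and set $z_i:=\hat y_i+\epsilon$. Row $i$ of $Ax=0$ and (3) give $|\hat y_i|\le0.8$. By (8), each initial cut raises $G$ by at least $\ln(1/\epsilon)-O(1)\ge\ln K-O(1)$.

Let $r$ be the mean of these $m/4$ affine functions. The other short coordinates have $z_i:=0$. Divide them into **pools** of size $d:=\lceil m^{0.9}\rceil$.

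A **stage** that begins after $k$ cuts uses $R:=\min\{k^{0.3},\omega\sqrt m\}$ and $\gamma:=k^{-1/3}$. It runs as follows, with one query for each cut. The coefficients $\rho$ and $\lambda$ are chosen to make the cut vanish at the query.

1. Cap $r$ and open a long coordinate $b$. Add **anchors** $2\epsilon+\rho b-r$ until $\hat b\ge3R$. Cap $b$, and add $\lceil R^2L\rceil$ more anchors.

2. For rounds $q=1,2,\dots$:

   (a) Put $r_q:=\hat r$ and $\eta_q:=\gamma r_q/R$. Cap $r$, and open a long coordinate $p_q$.

   (b) Cap $r-\eta_qp_q$ repeatedly, until a cap has been placed at a level $\ell_q\le(1-\gamma)r_q$.

   (c) A **clamp** on $p$ is the cut $\hat p-p+4\epsilon(1-r/\hat r)$. Clamp $p_q$ once. If $q\ge3$, clamp $p_{q-2}$ until a clamp has been placed with $\hat p_{q-2}\le4\epsilon$. Round $q-2$ is then **retired**.

   (d) While $\hat p_q>\sigma R$, add **main cuts** $2\epsilon+\lambda b-p_q+\xi\mu y_i$.

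The stage ends at the first query with $\hat r\le\epsilon/\sigma$, wherever it occurs. Cap $r$ there. For the next stage, redefine $r$ as the mean of $b$ and the at most three unretired $p_q$. Thus $r$ is always a mean of slacks, with $r(z)=\epsilon$ and $\|\nabla r\|\le1$.

The main cuts are specified as follows.

- The index $i$ lies in the current pool and is chosen in Lemma 4.
- A pool serves $T:=\lceil dR^2/\nu^2\rceil$ cuts with each weight $\mu=\nu,2\nu,4\nu,\ldots$ not exceeding 1. It is then **exhausted**.
- A fresh pool is taken after exhaustion and at the start of each stage. The adversary stops if none remains.
- The sign $\xi=\pm1$ opposes $S_i:=\sum_l\xi_l\mu_l/\lambda_l$, summed over the earlier main cuts on $y_i$.

### Analysis of a stage

Assume inductively that each earlier stage multiplied the number of cuts by at least $1+1/L$. Lemma 5 closes the induction. There have then been $O(L^2)$ stages.

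**Sizes.** In (b) we have $r<r_q$, so a level above $(1-\gamma)r_q$ implies $p_q<R$. A clamp forces $p\le\hat p+4\epsilon$ permanently. Hence $p_q\le R+O(1)$ always, and $p_q\le8\epsilon$ after retirement. The caps give $b\le3R+O(1)$ and $r=O(R)$.

At the last cut of (b), the bound on slack ratios gives $\hat r\ge r_q/\Lambda^2$. So $\ell_q\ge2\sigma r_q$. At the end of (d), $r_{q+1}\le\ell_q+\sigma\gamma r_q\le(1+\gamma/2)\ell_q$. Consequently
$$r_{q+1}\le(1-\gamma/2)r_q,\qquad r_{q+2}\le(1+\gamma/2)^2(1-\gamma)\ell_q\le\ell_q. \tag{10}$$

The stage thus has $O(Lk^{1/3})$ rounds. In total there are $O(L^3k^{1/3})=o(R^2)$ long coordinates, so $E$ has room for them. At most eight are of size $O(R)$. The rest are $O(\epsilon)$, by retirement or by the closing cap of an earlier stage. Their joint norm is therefore $O(R)$, as (9) requires. The same count gives $\|z\|_\infty\le0.9$.

**Validity.** An anchor has $\rho\ge0$ and $s(z)=(1+\rho)\epsilon$. A main cut has $\lambda>0$ and $s(z)=(1+\lambda)\epsilon$. The other cuts have $s(z)\ge\epsilon$ and $\|\nabla s\|\le2$, using $\hat r>\epsilon/\sigma$ and $\ell_q>2\epsilon$. For the closing cap, use $\hat r\ge\epsilon/(\sigma\Lambda)$, which holds because the stage is nonempty by Lemma 5. This proves (7).

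**Lemma 3** *Step 1 uses $O(R^2L)$ cuts, and afterwards $b\ge R$ until the stage ends. Each round uses $O(R^2L)$ cuts in (a)–(c), and $O(k^{2/3})$ main cuts. Until the stage ends, the multipliers $x_l$ of the main cuts of any one round sum to $O(k^{2/3}/R)$.*

*Proof.* Each claim follows from (9) at a point obtained by modifying the current query.

*Step 1.* Double $b$. Since $r\ge2\epsilon$, every anchor slack at least doubles. So $O(R^2)$ anchors precede the cap on $b$. If later $b<R$, doubling $b$ removes at most half the slack of that cap and lowers no other cut slack. This contradicts the presence of $R^2L$ anchors. It follows that main cuts have $\sigma/4\le\lambda\le2$ and slack $O(R)$.

*Step (b).* While the level exceeds $(1-\gamma)r_q$, the caps from this step have slack at most $\eta_qR$. Adding $R$ to $p_q$ at least doubles these slacks. So there are $O(R^2)$ such caps.

*Step (c).* Halve $p:=p_{q-2}$. The only cuts that lose slack are its opening cut and its caps from (b). By (10), $r\le\ell_{q-2}$, so each loses at most half. If $p>4\epsilon$, each clamp placed at a value at most $2p$ has slack at most $2p$ and gains $p/2$. Thus $O(R^2)$ clamps are placed in each of the $O(L)$ dyadic ranges above $4\epsilon$.

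*Step (d).* Halve $p_q$. Also move every coordinate used in cuts before this stage a fraction $\phi:=2\gamma/\sigma$ of the way to its value at $z$.

The earlier cuts and short box constraints lose at most a fraction $\phi$ of their slack. Their total loss in (9) is $O(k^{2/3})$. Cuts of this stage depend on the old coordinates only through $r$, and lowering $r$ does not hurt them.

Since $r\le\ell_q+\eta_qp_q\le(1+\gamma/\sigma)\ell_q$ and $\ell_q\ge2\epsilon$, the new value $r-\phi(r-\epsilon)$ is at most $\ell_q$. So the caps from (b) again lose at most half their slack. Therefore
$$p_q\sum x_l=O(k^{2/3}),$$
where the sum is over the main cuts of round $q$.

During (d), $p_q>\sigma R$ and $x_l=\Omega(1/R)$, which bounds the number of main cuts. The multiplier bound is immediate if $p_q\ge\sigma R/8$. Otherwise each of these cuts has slack $\Omega(R)$, and the bound follows from their number. ∎

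**Lemma 4** *The index $i$ can be chosen so that each main cut raises $G$ by at least $\ln K-O(1)$.*

*Proof.* The weights used in the pool sum to at most $2T\mu$. The multipliers of unretired main cuts in the pool sum to $O(k^{2/3}/R)=o(d)$. By averaging, there is an index $i$ whose main cuts satisfy
$$\sum_l\mu_l=O(\mu R^2/\nu^2),\qquad\sum_{l\text{ unretired}}x_l=o(1).$$
A retired cut has $s_l=\lambda_lb+O(\epsilon)+\xi_l\mu_ly_i=\Omega(R)$. Summing over all main cuts on $y_i$ therefore gives
$$\sum_l\mu_l^2/s_l^2=O(\mu^2/\nu^2). \tag{11}$$

It remains to bound the two box slacks of $y_i$ from below. By symmetry assume $y_i\ge0$. Let $x_+$ and $x_-$ be the multipliers of $1-y_i$ and $1+y_i$. Then $x_-\le3$, and row $i$ of $Ax=0$ reads
$$x_+=x_-+\sum_l\xi_l\mu_lx_l .$$
Unretired cuts contribute $o(\mu)$. For retired cuts, replacing $x_l$ by $1/s_l$ changes the sum by $O(\mu/\nu)$, by Cauchy–Schwarz, (3) and (11). Moreover,
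$$\frac{\xi_l\mu_l}{s_l}-\frac{\xi_l\mu_l}{\lambda_lb}=\frac{O(\epsilon\mu_l)-\mu_l^2y_i}{\lambda_lb\,s_l}\le O(\epsilon\mu_l/R^2).$$
These upper bounds sum to $O(\mu/\nu)$. The sign rule keeps every partial sum of $S_i$ within $4\mu/\sigma$ of zero, and the retired cuts come first in time. Hence $x_+=O(\mu/\nu)$, so both box slacks are $\Omega(\nu/\mu)$.

Together with (11), this allows a move of length $\Omega(\nu/\mu)$ along $y_i$ in (8). The new slack is then $\Omega(\nu)$, while $s(z)\le3\epsilon$. ∎

**Lemma 5** *If $K$ is a sufficiently large absolute constant, the stage cannot end before it has made $k/L$ cuts.*

*Proof.* Suppose $\hat r\le\epsilon/\sigma$ after $j\ge0$ cuts of the stage. By Lemma 3, the cuts so far that are neither initial nor main number $O(L^4k^{1/3}R^2)=o(k/L)$. With Lemma 4 this gives
$$G\ge(\ln K-O(1))\,k .$$

The present $r$ and all former ones are now at most $\epsilon/\sigma$. So the initial cuts have total slack $O(\epsilon k)$, and the coordinate $b$ of each earlier stage is $O(\epsilon)$. Since every $p_q$ is positive, the main cuts of earlier stages satisfy
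$$\tfrac12\sum_l s_l\le\sum_l s_l/\lambda_l\le O(\epsilon k)+\sum_i|S_i| .$$
The last sum is over the earlier pools, and each term is $O(1)$. These pools contain $o(k)$ coordinates: $O(L^2)$ pools were abandoned, and each exhausted pool served at least $d\sqrt m$ cuts.

By $\ln t\le t$, the initial cuts and earlier main cuts thus contribute $O(k)$ to $G$. Hence $G\le O(k)+O(jL)$. For large $K$ the two bounds force $j\ge k/L$. ∎

### Proof of Theorem 5

By Lemma 3, a stage has $O(kL)$ cuts. If $R=k^{0.3}$, then $k\le m^{5/3}$, so $kL=o(dR^2)$ and no pool is exhausted. Pools are therefore exhausted only when $R=\omega\sqrt m$.

If the adversary reaches $m^2L$ cuts, we are done for large $m$. Otherwise it runs out of pools. Only $O(L^2)$ were abandoned, so at least $m/(5d)$ were exhausted. The number of cuts is then at least
$$\frac m{5d}\cdot\frac{d\,\omega^2m}{\nu^2}\log_2\frac1\nu=\frac{\omega^2}{5K^2}\cdot\frac{m^2}{\epsilon^2}\log_2\frac1{K\epsilon}.\qquad∎$$

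## 6 Conclusions

- The relation $x^T\bar s=x^Ts$, used at **two consecutive approximate centers**, replaces the local barrier analysis in the convergence proof.
- With one central cut per call and the usual start, $O(m^2\epsilon^{-2}\ln(2/\epsilon))$ cuts suffice. This order is **sharp** for small $\epsilon$ and $m\ge m_0(\epsilon)$.
- The lower bound does not address fixed $m$ with $\epsilon\to0$.
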